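\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Vup}{V^{\uparrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Abandonment under Noisy Thresholds:\\ The Price of Constant Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user leaves a platform for good the first time its action exceeds her
threshold, which is the sum of a persistent type and fresh noise. A constant
action is optimal if either component is absent. We ask how much it can lose
when both are present. For concave rewards and effective horizon $H$, the loss
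is at most a factor $O(\log H)$, whatever the two distributions. For linear
rewards, the worst case over populations is governed by the extreme-value type
of the noise. It is of order $\log H$ for polynomial tails, of order
$(\log H)^{1-1/\beta}$ for bounded noise whose tail vanishes to order
$\beta>1$, asymptotic to $(\log\log H)/(2e)$ for Gaussian noise, and bounded
for exponential tails. Under log-concave noise, increasing policies never gain
more than a universal factor over constant ones. The unbounded gains come from
\emph{lowering} the action as the user proves more tolerant.
\end{abstract}

\section{Introduction}

A service that keeps its users for a long time has to decide whether to treat
them differently as they stay. A publisher could send more newsletters to a
subscriber who has put up with many already, and a utility could throttle a
long-standing customer more heavily. Each period without abandonment suggests
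that the user is tolerant, so it is tempting to ask more of her.

\citet{SJ} model this with a hidden threshold, and the user abandons when the
action crosses it. They prove that a constant action is optimal when the
threshold is drawn once, and also when it is redrawn independently in every
period. They connect the two cases by adding independent noise to a persistent
threshold, and give additive guarantees for constant policies when the noise is
very small or very large. For the general case they remark, without proof, that
the optimal policy is increasing and intractable.

We study that general case. By what factor can a dynamic policy beat the best
constant one, and does it do so by raising the action? We write $\gamma$ for
the discount factor and $H=1/(1-\gamma)$ for the effective horizon.

In Section~\ref{sec:model} we show that, for concave rewards, the factor is at
most $8+6\log_2 H$. No assumption on the types or the noise is needed. The
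factor is at most $4$ if the zero action never causes abandonment.

In Section~\ref{sec:increasing} we find that the optimal policy need not be
increasing, and that insisting on an increasing policy can forfeit almost all
of the value. With uniform types, linear rewards and triangular noise, no
nondecreasing policy earns more than $2$ at any discount factor, while the
optimal value is asymptotic to $\sqrt{(\pi/2)\log H}$. More generally, under
log-concave noise, nondecreasing policies are within a universal factor of
constant ones.

In Section~\ref{sec:tails} we fix the noise and compute the worst-case factor
over all type distributions. The answer takes three forms, one for each
classical extreme-value type of the lower tail of the noise. It shows that the
logarithmic guarantee has the right order, and in the Gaussian case it gives
the exact leading constant.

\paragraph{Related work}
The closest results are Propositions 3 and 4 of \citet{SJ}. The first bounds
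the loss of a constant policy by a multiple of $H$ times the width of the
noise. The second is informative when the noise is large compared with the
spread of the types. Neither is a multiplicative guarantee, and neither has a
matching lower bound. \citet{BenPorat} study recommendations to departing users
of hidden type. They show that a fixed action can be suboptimal, and find the
optimal policy for two types and two actions. \citet{Rangi} consider learning
when users give feedback before they leave. We know of no earlier determination
of the worst-case ratio in the noisy threshold model.

Multiplicative guarantees for static policies are known in other settings, such
as the pricing of reusable resources \citep{Besbes}, and extreme-value types
govern ratios in optimal stopping \citep{KK}. Our proofs borrow several
familiar devices. The hard populations adapt the equal-revenue distribution of
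auction theory, and one upper bound uses the standard trick of a log-uniform
random price. Lemma~\ref{lem:pool} is a single-crossing argument in the spirit
of pooling in screening problems \citep{GL}. The sorting of a population by
survival is the frailty effect of \citet{Vaupel}.

\section{Noisy threshold model}
\label{sec:model}

\subsection{Setup and notation}

The user has a \emph{type} $\theta\sim F$. Her threshold at time $t=0,1,\ldots$
is $\theta_t=\theta+\epsilon_t$, where the $\epsilon_t\sim G$ are independent
of each other and of $\theta$. Both $F$ and $G$ are known distributions on the
real line. The platform plays $x_t\in[0,\infty)$. It earns $r(x_t)\geq0$ if
$x_t\le\theta_t$, and otherwise the process ends. Survival is the only
information it receives, so a policy is a sequence $(x_t)$.

We call $z=\theta-x$ the \emph{margin}, and write
\[
  q(z)=\P(\epsilon_t<-z),\qquad s(z)=1-q(z)
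\]
for the probabilities of abandoning and staying at margin $z$. The value of a
policy on type $\theta$ is
\[
  V_\theta=\sum_{t\ge0}\gamma^t r(x_t)P_t(\theta),
  \qquad P_t(\theta)=\prod_{j=0}^{t}s(\theta-x_j).
\]
The constant policy $x$ earns $r(x)\ell(\theta-x)$, where
$\ell=s/(1-\gamma s)$ is the discounted \emph{lifetime}. This function is
nondecreasing and right-continuous, and satisfies
\begin{equation}\label{eq:ell}
  \frac1\ell=\frac qs+\frac1H,\qquad s\le\ell\le\min\{H,\,s/q\}.
\end{equation}
Let $V_c\le\Vup\le V^*$ be the suprema of $\E V_\theta$ over constant,
nondecreasing and arbitrary policies. We put $L=\log H$, and write $\E[X;A]$
for the expectation of $X$ restricted to the event $A$.

\subsection{A guarantee for constant policies}

\begin{assumption}\label{as:concave}
The reward function $r$ is concave and nondecreasing.
\end{assumption}

\begin{theorem}\label{thm:universal}
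Under Assumption~\ref{as:concave}, for all $F$, $G$ and $\gamma\in(0,1)$,
\[
  V^*\le(8+6\log_2H)\,V_c.
\]
If $\theta_t\ge0$ almost surely, then $V^*\le4V_c$.
\end{theorem}

Complete proofs are in the appendix. The idea here is to group users by
$\ell(\theta)$, their lifetime under the zero action. A group with comparable
lifetimes may contain types of very different sizes, yet no policy can extract
much more than $V_c$ from it.

\begin{lemma}\label{lem:band}
Under Assumption~\ref{as:concave}, for every policy and all
$b_0<b_1\le\infty$,
\begin{enumerate}[(i)]
\item $\E[V_\theta;\ \theta<b_1]\le(1+\ell(b_1-))\,V_c$;
\item $\E[V_\theta;\ b_0\le\theta<b_1]\le2\bigl(1+\ell(b_1-)/\ell(b_0)\bigr)V_c$,
  provided $\ell(b_0)>0$.
\end{enumerate}
\end{lemma}

About $\log_2H$ groups cover the population, which gives the theorem. In
particular, large gains from dynamic policies require users who sometimes leave
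even under the zero action, and who do so at very different rates.

Some restriction on the reward is necessary.

\begin{prop}\label{prop:convex}
For each $\gamma$, the supremum of $V^*/V_c$ over $F$, $G$ and all
nondecreasing $r$ equals $H$.
\end{prop}

\section{Increasing policies}
\label{sec:increasing}

Survival always shifts the posterior towards higher types. It does not follow
that the action should rise. The best action for a given type depends on the
\emph{relative} sensitivity of her lifetime to the action. When $\log\ell$ is
convex, tolerant users are the more sensitive ones, and it pays to ask less of
them. In that case increasing policies are of no use.

\begin{lemma}\label{lem:pool}
Let $g$ be a positive function on $(-\infty,b)$ such that $\log g$ is convex
and $\ell\le g$, and let $A\subset(-\infty,b)$ be a Borel set. For any reward
function, every nondecreasing policy satisfies
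\[
  \E[V_\theta;\ \theta\in A]\le\sup_{x\ge0}\ r(x)\,\E[g(\theta-x);\ \theta\in A].
\]
\end{lemma}

\paragraph{An example}
\citet{SJ} illustrate their results with uniform types and linear rewards. We
add triangular noise to that instance.

\begin{prop}\label{prop:example}
Let $r(x)=x$, let $F$ be uniform on $[0,1]$, and let $G$ have density $1-|y|$
on $[-1,1]$. Then $V_c\le\Vup\le2$ for every $\gamma$, whereas
\[
  V^*\sim\sqrt{\tfrac\pi2\log H}\qquad\text{as }H\to\infty.
\]
Nonincreasing policies attain this asymptotic value.
\end{prop}

So for large $H$ no optimal policy is increasing. The policies in the proof
play $x_t=\bigl((t+1)\log\frac{H}{t+1}\bigr)^{-1/2}$ for the first
$H^{1-\delta}$ periods. Users still present at time $t$ have types within about
$t^{-1/2}$ of the top of the support, and a constant action of that order would
serve them best. The logarithmic factor holds the action slightly lower, in
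order to preserve the users who will be valuable later.

\paragraph{Log-concave noise}
The weakness of increasing policies is a general phenomenon.

\begin{theorem}\label{thm:increasing}
Suppose Assumption~\ref{as:concave} holds and $G$ has a log-concave density.
Then $\Vup\le32\,V_c$ for all $F$ and $\gamma$.
\end{theorem}

The proof applies Lemma~\ref{lem:pool} with $g=1/q$, extended below the median,
and uses Lemma~\ref{lem:band} for the very short-lived and very long-lived
types. We have not optimized the constant.

\section{Tails of the noise}
\label{sec:tails}

We now take $r(x)=x$ and ask which noise distributions make constant policies
costly.

\begin{definition}
The \emph{price of constant policies} for noise $G$ is
$\Pi(H)=\sup_F V^*/V_c$, where $F$ ranges over distributions with
$0<V_c<\infty$.
\end{definition}

Shifting or rescaling the noise does not change $\Pi$. The next assumption only
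excludes a degenerate case, since without it $V_c=\infty$ for every $F$.

\begin{assumption}\label{as:finite}
$\sup_{x>0}x\,\P(\epsilon_t\ge x)<\infty$.
\end{assumption}

\paragraph{The three types}
Let $z^*=\sup\{z:q(z)>0\}$. The maximum of many independent copies of
$-\epsilon_t$ has a nondegenerate limit after affine normalization exactly in
the following cases \citep[Chapter 1]{Resnick}.
\begin{itemize}
\item \emph{Fr\'echet.} $z^*=\infty$, and $q$ is regularly varying at infinity
  with negative index.
\item \emph{Weibull.} $z^*<\infty$, and $h(v)=q(z^*-v)$ is regularly varying at
  $0$ with index $\beta>0$.
\item \emph{Gumbel.} There is an increasing function $U$ on $[0,\infty)$, with
  $U(\infty)=z^*$ and derivative $a=U'>0$, such that
  \[
    q(U(k))\sim e^{-k}\quad\text{and}\quad(\log a)'(k)\to0\qquad(k\to\infty).
  \]
\end{itemize}
The last form of the Gumbel condition follows from \citet{BdH}; our proofs use
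only the conditions as displayed. The \emph{scale} $a(k)$ is the loss of margin
that multiplies an abandonment probability of $e^{-k}$ by about $e$. We measure
how much it varies by
\[
  \omega(L)=\max_{0\le k\le L}\log a(k)-\min_{0\le k\le L}\log a(k).
\]

\begin{theorem}\label{thm:tails}
Under Assumption~\ref{as:finite}, the following hold as $L=\log H\to\infty$.
\begin{enumerate}[(a)]
\item In the Fr\'echet case, $\Pi=\Theta(L)$.
\item In the Weibull case, $\Pi=L^{(1-1/\beta)_++o(1)}$. If $\beta<1$, or if
  $h(v)=\Theta(v^\beta)$ as $v\to0$, then
  $\Pi=\Theta\bigl(L^{(1-1/\beta)_+}\bigr)$.
\item In the Gumbel case, $\Pi$ is bounded if and only if $\omega$ is bounded.
  If $\omega$ is unbounded, then $\Pi\le(1+o(1))\,\omega(L)/e$. If in addition
  $(\log a)'(k)=o(1/\log k)$, then
  \[
    \Pi\sim\omega(L)/e.
  \]
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
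\toprule
Noise & $\Pi(H)$ & Policy in the lower bound\\
\midrule
Uniform, Laplace, logistic & $\Theta(1)$ & \\
Gaussian & $\sim(\log\log H)/(2e)$ & decreasing\\
$q(z)\sim e^{-z^\alpha}$, $\alpha>1$ & $\sim(1-1/\alpha)(\log\log H)/e$ & decreasing\\
Triangular & $\Theta(\sqrt{\log H})$ & decreasing\\
$q(z)\sim e^{-z^\alpha}$, $0<\alpha<1$ & $\sim(1/\alpha-1)(\log\log H)/e$ & increasing\\
$-\epsilon_t$ lognormal & $\sim\sqrt{2\log H}/e$ & increasing\\
Student's $t_\nu$, $\nu\ge1$ & $\Theta(\log H)$ & increasing\\
\bottomrule
\end{tabular}
\caption{The price of constant policies for common noise distributions.}
\label{tab:price}
\end{table}

Table~\ref{tab:price} lists examples. For Gaussian noise, $a(k)$ is the Mills
ratio at $U(k)\sim\sqrt{2k}$. Thus $a(k)\sim(2k)^{-1/2}$ and
$(\log a)'(k)=O(1/k)$, so $\omega(L)=\frac12\log L+O(1)$. Combining this with
Theorem~\ref{thm:increasing}, the worst case of $V^*/\Vup$ under Gaussian noise
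is also of order $\log\log H$.

\paragraph{Where the rates come from}
In the Gumbel case, a user of type $U(k)$ lives for about $e^k$ periods, and
action $va(k)$ earns about $a(k)e^k\cdot ve^{-v}$ from her. Types with different
scales therefore call for different actions. They also have very different
lifetimes, so a dynamic policy can serve them one after another and collect the
peak value $1/e$ of $ve^{-v}$ from each. A constant policy collects only
$\int ve^{-v}\,d\log v=1$ across a range of scales of logarithmic length
$\omega(L)$. This gives the ratio $\omega(L)/e$.

The Fr\'echet and Weibull cases both have $n=\Theta(L)$ dyadic scales. In the
Weibull case, however, serving one type drives away some of the longer-lived
types. To keep them through $n$ phases, the platform must shrink its actions by
a factor $n^{-1/\beta}$, which leaves a gain of $n^{1-1/\beta}$.

\section{Conclusion}

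Constant policies are optimal at both ends of the noisy threshold model, and
for concave rewards they lose at most a logarithmic factor anywhere between.
How much of that factor is real depends on the lower tail of the noise. So does
the direction in which it is gained: the policies in our lower bounds raise the
action under tails heavier than exponential, and lower it under lighter tails.
The rates grow slowly, so at practical horizons the results mainly support the
use of constant policies.

\subsection{Further directions}

\paragraph{Nonnegative thresholds}
For linear rewards, the best constant in the second part of
Theorem~\ref{thm:universal} lies between $2$ and $4$. For the lower bound, let
$\epsilon_t$ be uniform on $\{0,1\}$, and give types $0$ and $H^2$ weights $1$
and $H^{-3}$. Then $V_c\to1$, while playing $1$ for $\lceil\sqrt H\rceil$
periods and then $H^2$ earns $2-o(1)$. We do not know the exact constant.

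\paragraph{Sharper rates}
We have not found the leading constants in parts (a) and (b) of
Theorem~\ref{thm:tails}. In part (c), the exact rate is open when the scale
varies faster than the last condition allows.

\appendix

\section{Proofs}

Ratios of values do not change when $F$ is multiplied by a constant, so in
examples we use unnormalized weights. Assumption~\ref{as:concave} is used
through the inequality $r(x)\le r(y)\max\{1,x/y\}$ for $y>0$.

\subsection{Constant policies}

Let $W(\theta)=\sup_{x\ge0}r(x)\ell(\theta-x)$. Given a policy, put $P_{-1}=1$
and $p_t=\gamma^tP_{t-1}(\theta)\bigl(1-\gamma s(\theta-x_t)\bigr)$. These
nonnegative numbers telescope to $1$, and
\begin{equation}\label{eq:average}
  V_\theta=\sum_t p_t\,r(x_t)\,\ell(\theta-x_t)\le W(\theta).
\end{equation}
Since $\ell$ is nondecreasing, we also have $W(b)\,\P(\theta\ge b)\le V_c$ for
every $b$.

\begin{proof}[Proof of Lemma~\ref{lem:band}]
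Let $\sigma=s(b_1-)$. For $\theta<b_1$ we have
$P_t(\theta)\le\sigma^ts(\theta-x_t)\le\sigma^t\ell(\theta-x_t)$. So period $t$
contributes at most $(\gamma\sigma)^tV_c$. Since
$1/(1-\gamma\sigma)=1+\gamma\ell(b_1-)$, this proves (i).

For (ii), take $\theta\in[b_0,b_1)$ and split the periods into two classes. If
$\theta-x_t/2\ge b_0$, then
\[
  \gamma^tr(x_t)P_t(\theta)\le
  \gamma^t\sigma^{t+1}\cdot2r(x_t/2)\,\frac{\ell(\theta-x_t/2)}{\ell(b_0)}.
\]
Taking expectations and summing over $t$, these periods contribute at most
$2V_c\,\ell(b_1-)/\ell(b_0)$.

In the other periods, $y=x_t-(\theta-b_0)$ exceeds $x_t/2$, and so
\[
  r(x_t)\ell(\theta-x_t)\le2r(y)\ell(b_0-y)\le2W(b_0).
\]
By the identity in \eqref{eq:average}, these periods contribute at most
$2W(b_0)$ for each type. Their expected contribution is at most
$2W(b_0)\P(\theta\ge b_0)\le2V_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
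Types with $\ell(\theta)<1$ contribute at most $2V_c$, by
Lemma~\ref{lem:band}(i). For $0\le k\le\lfloor\log_2H\rfloor$, the set
$\{2^k\le\ell<2^{k+1}\}$ is empty or an interval $[b_0,b_1)$. It contributes at
most $6V_c$, by Lemma~\ref{lem:band}(ii). Adding up gives the first bound.

If $\theta_t\ge0$ almost surely, then $s(\theta)=1$ almost surely. Apply
Lemma~\ref{lem:band}(ii) to the half-line $\{\ell=H\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
The expected reward in any period is at most
$r(x_t)\E s(\theta-x_t)\le V_c$, so $V^*\le HV_c$.

Conversely, let $r(x)=M^x$ with $M>1$. Let $\epsilon_t=1$ with probability
$\delta$, and $\epsilon_t=0$ otherwise. Give type $j\in\{0,1,\ldots\}$ weight
$M^{-j-1}$. The policy $x_t=t+1$ collects $\gamma^j\delta$ from type $j$ in
period $j$, so $V^*\ge\delta H$. A constant action in $(j,j+1]$ collects
nothing from lower types, at most $\delta/(1-\gamma\delta)$ from type $j$, and
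at most $H/(M-1)$ from higher types. The zero action collects $H/(M-1)$. Let
$M\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Increasing policies}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
We may assume the right side is finite. Write $w_\theta(x)=r(x)g(\theta-x)$ and
$c_\theta(x)=\gamma s(\theta-x)$. For $x_0\le\dots\le x_n$, define
$Y_\theta(x_n)=w_\theta(x_n)$ and, recursively,
\[
  Y_\theta(x_t,\ldots,x_n)=(1-c_\theta(x_t))\,w_\theta(x_t)
  +c_\theta(x_t)\,Y_\theta(x_{t+1},\ldots,x_n).
\]
Since $s=(1-\gamma s)\ell\le(1-\gamma s)g$, the quantity
$Y_\theta(x_0,\ldots,x_n)$ is at least the discounted reward of the first $n$
periods. It therefore suffices to prove that
\[
  \int Y_\theta(x_0,\ldots,x_n)\,d\mu\le\max_{t\le n}\int w_\theta(x_t)\,d\mu
\]
for every finite measure $\mu$ on $A$ for which the right side is finite.

We use induction on $n$; the case $n=0$ is trivial. Apply the hypothesis to
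$(x_1,\ldots,x_n)$ and the measure $c_\theta(x_0)\,d\mu$. This gives
$y\in\{x_1,\ldots,x_n\}$ such that
\[
  \int Y_\theta(x_0,\ldots,x_n)\,d\mu
  \le\int\bigl(w_\theta(x_0)+c_\theta(x_0)D_\theta\bigr)\,d\mu,
  \qquad D_\theta=w_\theta(y)-w_\theta(x_0).
\]
As $y\ge x_0$ and $\log g$ is convex, $g(\theta-y)/g(\theta-x_0)$ is
nonincreasing in $\theta$. Hence every type with $D_\theta>0$ lies below every
type with $D_\theta<0$. Let $\bar c\in[0,1]$ be the supremum of $c_\theta(x_0)$
over the former types, or $0$ if there are none. Since $c_\theta(x_0)$ is
nondecreasing in $\theta$, we have $c_\theta(x_0)D_\theta\le\bar cD_\theta$ for
all $\theta$. The integral is thus at most
$(1-\bar c)\int w_\theta(x_0)\,d\mu+\bar c\int w_\theta(y)\,d\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Write $u=1-\theta$, so that the margin is $1-v$ with $v=u+x$. The function
$s(1-v)$ equals $1-v^2/2$ on $[0,1]$, equals $(2-v)^2/2$ on $[1,2]$, and
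vanishes beyond. It follows that, for $v>0$,
\[
  \ell(1-v)\le2/v^2\qquad\text{and}\qquad s(1-v)\le e^{-v^2/2}.
\]
On $[1,2]$, the first bound uses $\ell\le2s$ and $v(2-v)\le1$. The second holds
there because $(2-v)^2e^{v^2/2}$ is decreasing and is below $2$ at $v=1$.
Lemma~\ref{lem:pool} with $g(z)=2/(1-z)^2$ now gives
\[
  \Vup\le\sup_{x>0}\int_0^1\frac{2x}{(u+x)^2}\,du=\sup_{x>0}\frac{2}{1+x}=2.
\]

For the rest of the proof we number the periods $n=1,2,\ldots$, and put
$A_n=\sum_{j\le n}x_j^2$. The probability of surviving period $n$ is at most
$e^{-nu^2/2-A_n/2}$. Integrating over $u$ and applying Cauchy--Schwarz,
\[
  \E V_\theta\le\sqrt{\frac\pi2}\sum_n\frac{\gamma^{n-1}}{\sqrt n}\,x_ne^{-A_n/2}
  \le\sqrt{\frac\pi2}\Bigl(\sum_n\frac{\gamma^{n-1}}n\Bigr)^{1/2}
  \Bigl(\sum_nx_n^2e^{-A_n}\Bigr)^{1/2}.
\]
The first sum on the right is $L/\gamma$, and the second is at most
$\int_0^\infty e^{-y}dy=1$. So $V^*\le\sqrt{\pi L/(2\gamma)}$.

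For the lower bound, fix $\delta\in(0,1)$ and $R>0$. Play
$x_n=(n(L-\log n))^{-1/2}$ for $n\le H^{1-\delta}$, and $0$ afterwards. This
policy is nonincreasing for large $H$, and $x_n\le(\delta Ln)^{-1/2}$.
Uniformly for $L\le n\le H^{1-\delta}$ and $0\le u\le R/\sqrt n$, we have
$\gamma^n\to1$, $\max_{j\le n}(u+x_j)\to0$ and $u\sum_{j\le n}x_j\to0$.
Moreover
\[
  A_n=\log\frac{L}{L-\log n}+o(1),
\]
which is bounded. The probability of surviving period $n$ is therefore
\[
  (1+o(1))\,e^{-nu^2/2}\sqrt{(L-\log n)/L}.
\]
So period $n$ earns at least $(1-o(1))\,I_R/(n\sqrt L)$, where
$I_R=\int_0^Re^{-y^2/2}dy$. The sum over $n$ is $(1-\delta-o(1))I_R\sqrt L$.
Let $R\to\infty$ and $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:increasing}]
A log-concave density has log-concave distribution and survival functions
\citep{BB}, so $s$ and $q$ are log-concave. Choose $m<b$ with $q(m)=1/2$ and
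$q(b)=1/(2H)$. Let $\lambda=(\log s)'(m)=-(\log q)'(m)>0$. By concavity,
\[
  s(z)\le\tfrac12e^{\lambda(z-m)},\qquad q(z)\le\tfrac12e^{-\lambda(z-m)}.
\]
By \eqref{eq:ell}, $\ell(m)\le1$ and $\ell(b)\ge H/2$. Lemma~\ref{lem:band}
bounds the contributions of $\theta<m$ and $\theta\ge b$ by $2V_c$ and $6V_c$.

For the types in $A=[m,b)$, define $g(z)=1/q(z)$ on $[m,b)$ and
$g(z)=2e^{\lambda(z-m)}$ for $z<m$. Then $g$ is increasing, $\log g$ is convex,
and $\ell\le s/q\le g$. On $[m,b)$ we also have $1/\ell\le2q+1/H\le4q$, that
is, $g\le4\ell$.

Fix $x\ge0$ and $\theta\in A$. If $\theta-x/2\ge m$, then
\[
  r(x)g(\theta-x)\le2r(x/2)g(\theta-x/2)\le8\,r(x/2)\ell(\theta-x/2).
\]
Otherwise $g(\theta-x)\le2e^{-\lambda x/2}$. Let $y=\log(3/2)/\lambda$. Then
$q(m-y)\le3/4$, so $\ell(\theta-y)\ge1/4$. Also
$(x/y)e^{-\lambda x/2}\le2/(e\log(3/2))<2$. Hence
\[
  r(x)g(\theta-x)\le4r(y)\le16\,r(y)\ell(\theta-y).
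\]
By Lemma~\ref{lem:pool}, a nondecreasing policy collects at most $24V_c$ from
$A$. The total is $32V_c$.
\end{proof}

\subsection{Tails of the noise}

Throughout, $r(x)=x$ and $H$ is large. The notation $\lesssim$ hides constants
that depend on $G$ and on fixed auxiliary parameters, but not on $F$, $H$ or
the policy. Policies described in phases keep their last action forever.

Put $\bar\ell=s/q\ge\ell$. For fixed $z_0<z^*$, Assumption~\ref{as:finite}
shows that both $\bar\ell(z)$ and $(z_0-z)\bar\ell(z)$ are bounded on
$z\le z_0$. Writing $x=(\theta-z_0)+(z_0-z)$ with $z=\theta-x$, we obtain
\begin{equation}\label{eq:far}
  x\,\bar\ell(\theta-x)\lesssim1+\theta-z_0
  \qquad\text{whenever }\theta-x\le z_0\le\theta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tails}(a)]
The upper bound is Theorem~\ref{thm:universal}. For the lower bound, choose
$z_1>0$ such that $q(z_1)\le1/2$ and $q(2z)/q(z)$ stays in a compact subset of
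$(0,1)$ for $z\ge z_1$. Put $\vartheta_i=2^iz_1$, and let $n$ be the largest
index with $q(\vartheta_n)\ge1/H$. Then $n\gtrsim L$. Give type $\vartheta_i$
weight $f_i=q(\vartheta_i)/\vartheta_i$ for $1\le i\le n$.

Consider a constant action $x$. If $x\le\vartheta_i$, then
$f_ix\ell(\vartheta_i-x)\le x/\vartheta_i$. If $x>\vartheta_i$, then
\eqref{eq:far} with $z_0=0$ gives
$f_ix\ell(\vartheta_i-x)\lesssim q(\vartheta_i)$. Both bounds sum
geometrically, so $V_c\lesssim1$.

Now play $\vartheta_i/2$ for $N_i=\lceil1/q(\vartheta_i)\rceil$ periods, for
$i=1,\ldots,n$ in turn. The first $j$ phases last
$\lesssim1/q(\vartheta_j)\le H$ periods. In each of these periods, type
$\vartheta_j$ abandons with probability at most
$q(\vartheta_j/2)\lesssim q(\vartheta_j)$, which is also at most $1/2$. So
$\gamma^tP_t(\vartheta_j)\gtrsim1$ throughout phase $j$, and
$V^*\gtrsim\sum_jf_j\vartheta_jN_j\ge n$.
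\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}(b)]
Shift the noise so that $z^*=0$. Then $h(v)=q(-v)$ is nondecreasing, positive
for $v>0$, and $h(0)=0$. Potter's bounds \citep[Theorem 1.5.6]{BGT} say that
for any $0<\beta_-<\beta<\beta_+$ there is $v_0>0$ such that
\begin{equation}\label{eq:potter}
  \lambda^{\beta_+}\lesssim h(\lambda v)/h(v)\lesssim\lambda^{\beta_-}
  \qquad(0<\lambda\le1,\ 0<v\le v_0).
\end{equation}
If $h(v)=\Theta(v^\beta)$, this holds with $\beta_\pm=\beta$. We may assume
$h(v_0)\le1/2$. The left inequality extends to all $v>0$, because $h$ lies
between $h(v_0)$ and $1$ on $[v_0,\infty)$.

We prove three claims: $\Pi\lesssim1$ if $h(v)\gtrsim\min\{v,1\}$;
$\Pi\lesssim L^{1-1/\beta_+}$ if $\beta_+>1$; and
$\Pi\gtrsim L^{1-1/\beta_-}$ if $\beta_->1$. Together with $\Pi\ge1$, they give
all the assertions.

\emph{Reduction for the upper bounds.}
Put $v_1=v_0/2$ and $u=-\theta$. By Lemma~\ref{lem:band}, the types with
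$u>v_1$ and those with $\ell(\theta)\ge H/2$ contribute $\lesssim V_c$. Let $A$
be the event that the type is neither of these. On $A$ we have $0<u\le v_1$
and, by \eqref{eq:ell}, $1/H<2h(u)$.

\emph{The bounded case.}
Suppose $h(v)\gtrsim\min\{v,1\}$. On $A$, \eqref{eq:average} and
Assumption~\ref{as:finite} give
$V_\theta\le\sup_{x>0}xs(-x)/h(x)\lesssim1$. The constant action $v_1$ earns at
least $v_1/2$ from each type in $A$. So $\E[V_\theta;A]\lesssim V_c$.

\emph{The upper bound for $\beta_+>1$.}
Write $\rho=1/\beta_+$. On $A\cap\{u\le v\}$ we have
$1-\gamma s(\theta-v)\le h(2v)+1/H\lesssim h(v)$. Comparing with the constant
action $v$,
\begin{equation}\label{eq:w1}
  v\,\E[s(\theta-v);\ A,\ u\le v]\lesssim h(v)V_c\qquad(v>0).
\end{equation}
Let $0<x<v\le v_1$. Then $s(\theta-v)\ge1/2$ on $A$, and
$x/v\lesssim(h(x)/h(v))^\rho$ by \eqref{eq:potter}. So \eqref{eq:w1} gives
$x\,\P(A,\ u\le v)\lesssim h(x)^\rho h(v)^{1-\rho}V_c$. Taking the supremum
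over $v\in(x,v_1]$ with $h(v)\le p$,
\[
  x\,\P(A,\ u>x,\ h(u)\le p)\lesssim h(x)^\rho p^{1-\rho}V_c\qquad(p>0).
\]
Set $p=2y/(t+1)$ and integrate against $e^{-y}dy$ to get
\begin{equation}\label{eq:w2}
  x\,\E[e^{-(t+1)h(u)/2};\ A,\ u>x]\lesssim h(x)^\rho(t+1)^{\rho-1}V_c.
\end{equation}

Now take any policy and put $B_t=\sum_{j<t}h(x_j)$. Since
$h(u+x_j)\ge\max\{h(u),h(x_j)\}$ on $A$,
\[
  P_t(\theta)\le e^{-B_t/2}\min\{s(\theta-x_t),\ e^{-(t+1)h(u)/2}\}.
\]
We use \eqref{eq:w1} where $u\le x_t$ and \eqref{eq:w2} where $u>x_t$. This
yields
\[
  \E[V_\theta;A]\lesssim V_c\sum_te^{-B_t/2}
  \bigl(h(x_t)+\gamma^th(x_t)^\rho(t+1)^{\rho-1}\bigr).
\]
The increments of $B_t$ are at most $1$, so
$\sum_th(x_t)e^{-B_t/2}\le2\sqrt e$. By H\"older's inequality, the second part
of the sum is at most
\[
  \Bigl(\sum_th(x_t)e^{-B_t/2}\Bigr)^{\rho}
  \Bigl(\sum_t\frac{\gamma^t}{t+1}\Bigr)^{1-\rho}\lesssim L^{1-\rho}.
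\]

\emph{The lower bound for $\beta_->1$.}
Put $u_i=2^{-i}v_0$, and let $n$ be the largest index with $h(u_n)\ge1/H$. By
\eqref{eq:potter}, $n\gtrsim L$. Give type $-u_i$ weight $f_i=h(u_i)/u_i$ for
$1\le i\le n$, and note that $\sum_if_i\lesssim1$. For a constant action $x$,
\[
  f_i\,x\,\ell(-u_i-x)\lesssim
  \begin{cases}
    x/u_i & \text{if }x\le u_i,\\
    (u_i/x)^{\beta_--1} & \text{if }u_i<x\le v_0,\\
    f_i & \text{if }x>v_0.
  \end{cases}
\]
The three cases use $\ell\le1/h(u_i)$, $\ell\le1/h(x)$ with \eqref{eq:potter},
and Assumption~\ref{as:finite}, respectively. Summing over $i$ gives
$V_c\lesssim1$.

Let $\lambda=n^{-1/\beta_-}$. Play $\lambda u_i$ for
$N_i=\lceil1/h(u_i)\rceil$ periods, for $i=1,\ldots,n$ in turn. All phases
together last $\lesssim1/h(u_n)\le H$ periods. In each period of phase
$i\le j$, type $-u_j$ abandons with probability
\[
  h(u_j+\lambda u_i)\lesssim h(u_j)+h(\lambda u_i)
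  \lesssim\bigl(2^{-(j-i)\beta_-}+1/n\bigr)h(u_i),
\]
and this probability is at most $1/2$. Its sum over all periods of the first
$j$ phases is $\lesssim1$. So $\gamma^tP_t(-u_j)\gtrsim1$ throughout phase $j$,
and $V^*\gtrsim\sum_jf_j\lambda u_jN_j\ge n^{1-1/\beta_-}$.
\end{proof}

For the Gumbel case we need the normalized undiscounted value of action $va(k)$
on type $U(k)$,
\[
  \psi_k(v)=v\,e^{-k}\,\bar\ell\bigl(U(k)-va(k)\bigr).
\]

\begin{lemma}\label{lem:shape}
In the Gumbel case, under Assumption~\ref{as:finite}:
\begin{enumerate}[(i)]
\item $e^kq(U(k)-va(k))\to e^v$ as $k\to\infty$, uniformly for $v$ in compact
  subsets of $[0,\infty)$;
\item $\psi_k(v)\lesssim\min\{v,1/v\}+e^{-k/2}$ for all large $k$ and all
  $v>0$.
\end{enumerate}
Consequently $\psi_k(v)\to ve^{-v}$ uniformly on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have
\[
  \frac{U(k)-U(k-j)}{a(k)}=\int_0^j\frac{a(k-i)}{a(k)}\,di.
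\]
Since $(\log a)'\to0$, this tends to $j$ uniformly for bounded $j$. Together
with $q(U(k-j))\sim e^{j-k}$, this proves (i).

For (ii), fix $k_0$ such that $|(\log a)'(k)|\le1/4$ and
$q(U(k))\ge e^{-k}/2$ for $k\ge k_0$. Suppose first that $U(k)-va(k)=U(k-j)$
with $k-j\ge k_0$. The integral formula gives $v\le4e^{j/4}$, so
\[
  \psi_k(v)\le2ve^{-j}\le2v\min\{1,(4/v)^4\}\lesssim\min\{v,1/v\}.
\]
Otherwise the margin is below $z_0=U(k_0)$. Since $U(k)-z_0\lesssim e^{k/4}$
and $a(k)\gtrsim e^{-k/4}$, inequality \eqref{eq:far} gives
$\psi_k(v)\lesssim e^{k/4}/(a(k)e^k)\lesssim e^{-k/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}(c)]
\emph{Upper bound.}
Fix $\eta\in(0,1/4)$, and choose $R\ge2/\eta$ with
$\int_{1/R}^Re^{-v}dv\ge1-\eta$. Let $k_1$ be a large constant, and let $A$ be
the set of types $\theta=U(k)$ with $k_1\le k<L-\log R$. Types below $A$ have
bounded lifetime, and types above $A$ have lifetime $\gtrsim H/R$. By
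Lemma~\ref{lem:band}, they contribute at most $C_\eta V_c$ together.

Let $\theta=U(k)\in A$. By \eqref{eq:average} and Lemma~\ref{lem:shape},
\[
  V_\theta\le(1/e+\eta)\,a(k)e^k.
\]
For $x\ge0$ we have $\bar\ell(\theta-x)\le2e^k\le\eta H$, so
$\ell(\theta-x)\ge\bar\ell(\theta-x)/(1+\eta)$ by \eqref{eq:ell}. Let
$I=[\min_{[0,L]}a/R,\ R\max_{[0,L]}a]$. Then
\[
  \int_I\ell(\theta-x)\,dx
  \ge\frac{a(k)e^k}{1+\eta}\int_{1/R}^R\frac{\psi_k(v)}v\,dv
  \ge\frac{1-2\eta}{1+\eta}\,a(k)e^k.
\]
On the other hand,
\[
  \E\int_I\ell(\theta-x)\,dx\le V_c\int_I\frac{dx}x=(\omega(L)+2\log R)\,V_c.
\]
Combining the last three displays,
\[
  \Pi\le\frac{(1/e+\eta)(1+\eta)}{1-2\eta}\,(\omega(L)+2\log R)+C_\eta.
\]
This proves the upper bound, and shows that $\Pi$ is bounded if $\omega$ is.

\emph{Lower bound.}
Suppose $\omega$ is unbounded. Fix $\delta\in(0,1]$ and $M\ge1$, and let
$\kappa$ be large. We write $o_\kappa(1)$ for terms that vanish as
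$\kappa\to\infty$, uniformly in $H$ and in the choices below.

The oscillation of $\log a$ on $[\kappa,L-\kappa]$ is at least
$\omega(L)-C_\kappa$. Apply the intermediate value theorem between a point of
minimum and a point of maximum. For any $n\le(\omega(L)-C_\kappa)/\delta$, it
gives $k_1<\dots<k_n$ in $[\kappa,L-\kappa]$ such that the numbers $a_i=a(k_i)$
form a geometric progression with ratio $e^{\delta}$ or $e^{-\delta}$. The gaps
satisfy
\begin{equation}\label{eq:gap}
  k_{i+1}-k_i\ge\delta\big/\sup_{k\ge k_i}|(\log a)'(k)|.
\end{equation}
They are at least $1$ for large $\kappa$, so $k_i\ge\kappa+i-1$. Give type
$\vartheta_i=U(k_i)$ weight $f_i=e^{-k_i}/a_i$.

A constant action $x>0$ earns at most $\sum_i\psi_{k_i}(v_i)$, where
$v_i=x/a_i$. For any $R>1$, Lemma~\ref{lem:shape}(ii) bounds the terms with
$v_i\notin[1/R,R]$ by $O(1/(\delta R)+e^{-\kappa/2})$ in total. At most
$1+2(\log R)/\delta$ terms remain, and each equals $v_ie^{-v_i}+o_\kappa(1)$.
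As a function of $\log v$, the expression $ve^{-v}$ is unimodal with integral
$1$ and maximum $1/e$. Hence $\sum_iv_ie^{-v_i}\le1/\delta+1/e$. Taking $R$ and
then $\kappa$ large, we obtain
\begin{equation}\label{eq:gc}
  V_c\le1/\delta+1.
\end{equation}

Now play $a_i$ for $N_i=\lceil Me^{k_i}\rceil$ periods, for $i=1,\ldots,n$ in
turn. In phase $i<j$, type $\vartheta_j$ has margin at least
$\vartheta_{i+1}-e\cdot a_{i+1}$. By Lemma~\ref{lem:shape}(i), she abandons
with probability $\lesssim e^{-k_{i+1}}$ per period. Also
$1-\gamma\le e^{-k_{i+1}}$. Her discounted probability of reaching phase $j$ is
therefore at least $1-CMS$, where $C$ is a constant and
\[
  S=\sum_{i<n}e^{-(k_{i+1}-k_i)}.
\]
During phase $j$, Lemma~\ref{lem:shape}(i) and the bound
$1/H\le e^{-\kappa}e^{-k_j}$ give
$1-\gamma s(\vartheta_j-a_j)=(1+o_\kappa(1))e^{1-k_j}$. Summing a geometric
series, phase $j$ is worth $a_je^{k_j-1}(1-e^{-eM}+o_\kappa(1))$ once she
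reaches it. Weighting by $f_j$, summing over $j$ and using \eqref{eq:gc},
\begin{equation}\label{eq:glow}
  \Pi\ge\frac{n\delta}{e(1+\delta)}\,\bigl(1-e^{-eM}-o_\kappa(1)\bigr)(1-CMS).
\end{equation}

If $n$ is fixed, then $S=o_\kappa(1)$ by \eqref{eq:gap}. Since $\omega$ is
unbounded, every fixed $n$ and $\kappa$ are admissible for large $H$. So
\eqref{eq:glow} shows that $\Pi\to\infty$.

Finally, suppose $(\log a)'(k)=o(1/\log k)$. For large $\kappa$, \eqref{eq:gap}
gives $k_{i+1}-k_i\ge2\log k_i$. Then
$S\le\sum_{i\ge0}(\kappa+i)^{-2}=o_\kappa(1)$ for all $n$. Take
$n=\lfloor(\omega(L)-C_\kappa)/\delta\rfloor$ in \eqref{eq:glow}. Let
$H\to\infty$, then $\kappa\to\infty$, and finally $M\to\infty$ and
$\delta\to0$. This gives $\liminf\Pi/\omega(L)\ge1/e$.
\end{proof}

\end{document}
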